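# Solvability of the split feasibility problem and the fixed point problem of right Bregman strongly nonexpansive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-adaptive Halpern method is known to find a common solution of a split feasibility problem and the fixed point problem of a *left* Bregman strongly nonexpansive mapping. We ask whether any method does so for *right* mappings. The spaces are uniformly convex and uniformly smooth, $J$ is the duality mapping with exponent $p\ge2$, and a method is deterministic and evaluates the mapping finitely often in each step.

In dimension at least two, the known method extends only to Hilbert spaces with $p=2$. A different method, with nonconvex subproblems, converges strongly in every separable space that is a countable union of weakly compact sets on which $J$ is weakly continuous. This condition is strictly weaker than weak sequential continuity of $J$. For separable $\ell_r$-sums of five nonzero spaces, with $(r,p)\ne(2,2)$, it is also necessary for the existence of even a weakly convergent method. In particular, for $p>2$ there is a convergent method in $\ell_p$ and none in $L_p[0,1]$. For $p>2$, no method has a uniform residual rate in any infinite-dimensional space.

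**Keywords:** split feasibility problem; right Bregman strongly nonexpansive mapping; duality mapping; strong convergence; resisting oracle; Borel selection.

**AMS Subject Classification:** 47J25, 47H09, 46B20, 54H05.

## 1 Introduction

Throughout, $2\le p<\infty$, $\frac1p+\frac1q=1$, and $E,E_1,E_2$ are real, uniformly convex and uniformly smooth Banach spaces. Given nonempty closed convex sets $C\subset E_1$, $Q\subset E_2$ and a bounded linear operator $A:E_1\to E_2$, the *split feasibility problem* (SFP) asks for a point of $\Omega=C\cap A^{-1}(Q)$. Given also a mapping $T:C\to C$ with fixed point set $F(T)$, we study the problem

$$\text{find } x\in\Gamma:=F(T)\cap\Omega. \tag{1.1}$$

The SFP goes back to Censor and Elfving [4]. Byrne's CQ algorithm [3] was carried over to Banach spaces by Schöpfer, Schuster and Louis [15], who obtained weak convergence when the duality mapping $J$ is weakly sequentially continuous. In Hilbert spaces, López et al. [10] found a step-size that does not involve $\|A\|$. Shehu, Iyiola and Enyi [16] solved (1.1) by a Halpern iteration that needs no weak continuity of $J$. Pakalertpichian et al. [14] combined the last two ideas in the scheme

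$$\begin{cases}x_n=\Pi_CJ^{-1}\Big[Ju_n-\rho_n\dfrac{f^{p-1}(u_n)}{\|\nabla f(u_n)\|^p}\nabla f(u_n)\Big],\\[2mm] u_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)JTx_n\big),\end{cases} \tag{1.2}$$

where $f(x)=\frac1p\operatorname{dist}(Ax,Q)^p$ and $\Pi_C$ is the Bregman projection. They proved strong convergence to a point of $\Gamma\ne\emptyset$ when the spaces are $p$-uniformly convex and $T$ is left Bregman strongly nonexpansive. Their parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0$, where $C_q$ is a smoothness constant.

Since the Bregman distance is not symmetric, there is also a class of right mappings, developed by Martín-Márquez, Reich and Sabach [11, 12]. Both classes appear in [14]. The distance is introduced there with one order of its arguments and restated, in (2.2.3), with the other. Definition 2.2.3(i) of [14] describes left mappings under the first order, which is the one its proof needs, and right mappings under the second. The inequality in its Definition 2.2.3(ii) defines the right firmly nonexpansive mappings.

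The two classes look like mirror images, because $T$ satisfies the right inequality exactly when $JTJ^{-1}$ satisfies the left one in the dual space. This conjugation, however, destroys the convexity of $\Omega$. We therefore ask:

*In which spaces can (1.1) be solved for right mappings, by (1.2) or by any other method?*

In this paper we prove the following.

1. If $\dim E_1\ge2$, then (1.2) fails for right mappings unless $E_1$ is a Hilbert space and $p=2$ (Theorem 3.1).
2. If $E_1$ is separable and $J$ is *piecewise weakly continuous* (Definition 2.2), another method converges strongly (Theorem 3.2). This covers spaces where $J$ is not weakly sequentially continuous (Example 4.1).
3. The condition is necessary for separable $\ell_r$-sums of five nonzero spaces with $(r,p)\neq(2,2)$. It is also necessary for every separable space after four suitable coordinates are added (Theorem 3.5). The same criterion governs Borel methods that have complete knowledge of the data.
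4. If $p>2$ and $\dim E_1=\infty$, no method has a uniform residual rate (Theorem 3.7).

Convergence theorems for split problems with mappings called right Bregman strongly nonexpansive are stated in [6, 17]. Both orders of the arguments are in use, and we have not verified which is intended there. By Corollary 3.6, no such theorem can solve (1.1) in all $p$-uniformly convex, uniformly smooth spaces when "right" has the meaning of [11].

Several ideas are borrowed. Right projections are studied in [2, 9, 11]. Accumulating cuts is the idea of the shrinking projection method [1, 18], and our selection rule resembles that of Kuratowski and Ryll-Nardzewski. The negative results use the resisting oracles of Nemirovski and Yudin [13], Hurewicz's construction for spaces that are not $\sigma$-compact, and the classical diagonal argument against Borel selection (see [8]). Non-Borel phenomena in norm attainment go back to Kaufman [7]. We know of no earlier solvability criterion for (1.1) with right mappings.

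## 2 Preliminaries and lemmas

### 2.1 Preliminaries

The duality mapping $J=J_E^p$ is the gradient of $\frac1p\|\cdot\|^p$. It is an odd, positively $(p-1)$-homogeneous norm homeomorphism of $E$ onto $E^*$, and $J^{-1}$ is the gradient of $\frac1q\|\cdot\|^q$ on $E^*$. We write the Bregman distance as

$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p .$$

The following facts are standard (see [14, 15] and their references):

$$\Delta(x,y)+\Delta(y,z)-\Delta(x,z)=\langle Jz-Jy,x-y\rangle, \tag{2.1}$$

$$x_n\to z\iff\Delta(x_n,z)\to0\iff\Delta(z,x_n)\to0. \tag{2.2}$$

The Bregman projection $\Pi_Cx$ minimizes $\Delta(\cdot,x)$ over $C$, and

$$\Delta(z,\Pi_Cx)+\Delta(\Pi_Cx,x)\le\Delta(z,x),\qquad z\in C. \tag{2.3}$$

If $P_Q$ is the metric projection, then $\nabla f(x)=A^*J(Ax-P_QAx)$. By [14, (3.1.4)],

$$pf(x)+\langle\nabla f(x),z-x\rangle\le0,\qquad z\in\Omega. \tag{2.4}$$

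If $Z$ is weakly compact, every point of $\overline{\operatorname{conv}}\,Z$ is the barycenter of a probability measure on $Z$. By Milman's theorem, every extreme point of $\overline{\operatorname{conv}}\,Z$ lies in $Z$.

**Definition 2.1** ([11, 12])**.** Let $T:C\to C$ with $F(T)\ne\emptyset$. Let $\widehat F(T)$ be the set of weak limits of sequences $\{x_n\}\subset C$ with $x_n-Tx_n\to0$. We call $T$ *right Bregman strongly nonexpansive* if $F(T)=\widehat F(T)$,

$$\Delta(Tx,z)\le\Delta(x,z),\qquad x\in C,\ z\in F(T), \tag{2.5}$$

and $\Delta(x_n,Tx_n)\to0$ whenever $\{x_n\}$ is bounded, $z\in F(T)$ and $\Delta(x_n,z)-\Delta(Tx_n,z)\to0$.

Reversing the arguments of $\Delta$ gives the left class. We have included the hypothesis $F(T)=\widehat F(T)$ of [14] in both definitions.

**Definition 2.2.** The mapping $J$ is *piecewise weakly continuous* if $E=\bigcup_{i\ge1}L_i$, where each $L_i$ is weakly compact and $J|_{L_i}$ is weak-to-weak continuous.

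If $E$ is separable and $J$ is weakly sequentially continuous, one can take the $L_i$ to be balls.

**Definition 2.3.** Fix $C,Q,A$. A *method* is a sequence of rules that determine an iterate $x_k\in E_1$ and a query $w_k\in C$ from the earlier answers $Tw_1,\dots,Tw_{k-1}$.

The rules are deterministic but otherwise arbitrary. They may use complete knowledge of $C,Q,A$, and they need not be measurable. An algorithm that evaluates $T$ several times in a step fits the definition after its iterates are repeated. Thus Halpern, hybrid, shrinking, inertial and self-adaptive schemes are all included.

### 2.2 Lemmas

**Lemma 2.4** (cf. [2, 9, 11])**.** *Let $D\subset E^*$ be nonempty, closed and convex. For each $x\in E$ there is a unique point $y=R_Dx$ such that*

$$Jy\in D,\qquad\langle\xi-Jy,x-y\rangle\le0\quad(\xi\in D). \tag{2.6}$$

*The mapping $T=R_D$ has $F(T)=J^{-1}(D)$, and it satisfies (2.5) and*

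$$\langle JTx-JTx',Tx-Tx'\rangle\le\langle JTx-JTx',x-x'\rangle. \tag{2.7}$$

*If $D$ is norm compact, then $R_D$ is right Bregman strongly nonexpansive.*

*Proof.* Condition (2.6) says that $Jy$ minimizes the strictly convex coercive function $\frac1q\|\xi\|^q-\langle\xi,x\rangle$ over $D$. Adding two instances of (2.6) gives (2.7). By (2.1) and (2.6),

$$\Delta(x,Tx)+\Delta(Tx,z)\le\Delta(x,z),\qquad z\in J^{-1}(D).$$

It remains to check that $\widehat F(T)=F(T)$ for compact $D$. If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tx_n\rightharpoonup z$. The points $Tx_n$ lie in the compact set $J^{-1}(D)$, and hence so does $z$. □

We call $R_D$ a *right projection*. Inequality (2.7) is the one printed in [14, Definition 2.2.3(ii)].

Next suppose that $E$ has a dense sequence $\{d_i\}$ and sets $L_i$ as in Definition 2.2. Let $\mathcal S$ be the family of nonempty sets $S\subset E$ such that every $S\cap L_i$ is weakly closed. For $S\in\mathcal S$, let $B_0(S)$ be the first $L_i$ that meets $S$. For $m\ge1$, put

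$$B_m(S)=B_{m-1}(S)\cap\{x:\|x-d_i\|\le2^{-m}\},$$

where $i=i_m(S)$ is the least index for which this set meets $S$. The sets $S\cap B_m(S)$ are nonempty, weakly compact and nested, and their diameters tend to zero. Denote their common point by $\sigma(S)$.

**Lemma 2.5.** *If $S_1\supset S_2\supset\cdots$ belong to $\mathcal S$ and $S=\bigcap_nS_n\ne\emptyset$, then $\sigma(S_n)\to\sigma(S)$ strongly.*

*Proof.* We show by induction on $m\ge0$ that $B_m(S_n)=B_m(S)$ for large $n$. Once the earlier choices agree, the candidates at level $m$ are the same for $S_n$ and $S$. Finitely many candidates precede $B_m(S)$, and each misses $S$. By weak compactness, each misses $S_n$ for large $n$. Since $B_m(S)$ meets every $S_n$, the claim follows. Hence $\|\sigma(S_n)-\sigma(S)\|\le2^{1-m}$ for each $m\geq1$ and all large $n$. □

We now prepare the obstruction. Let $\Sigma=\{0,1\}^{\mathbb N}$, and let $N\subset\Sigma$ be the dense set of sequences with infinitely many ones. A *cylinder* in $\Sigma$ is the set of all sequences with a prescribed initial word. Call a sequence $\{x_n\}\subset E$ *defective* if $x_n\rightharpoonup y$ and $Jx_n\rightharpoonup\eta$ with $\eta\ne Jy$.

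**Lemma 2.6.** *Let $X\subset E$ be nonempty, closed and bounded. Suppose that every nonempty relatively open subset of $X$ contains a defective sequence. Then there is a map $\omega\mapsto(y_\omega,\eta_\omega)$ from $\Sigma$ to $E\times E^*$ such that $y_\omega\in X$ for $\omega\in N$ and*

**(T1)** *the map is weakly continuous on $\Sigma$, it is norm continuous at each point of $N$, and $\eta_\omega=Jy_\omega$ if and only if $\omega\in N$.*

*Proof.* For a finite sequence $s=(n_1,\dots,n_k)$ of nonnegative integers, let $[s]$ be the cylinder with initial word $0^{n_1}1\cdots0^{n_k}1$. Let $\omega_s$ be this word followed by zeros. The points $\omega_s$ make up $\Sigma\setminus N$, and $[s]$ is the disjoint union of $\{\omega_s\}$ and the cylinders $[s,n]$, $n\ge0$.

The set $U_\emptyset=\{(x,Jx):x\in X\}$ is norm closed and homeomorphic to $X$. Suppose that a nonempty relatively open set $U_s\subset U_\emptyset$ has been chosen, where $s$ has length $k$. Choose points $z_{s,n}\in U_s$ that converge weakly to a point $\Phi(\omega_s)$ outside the graph of $J$. Then choose relatively open sets $U_{s,n}$ with

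$$z_{s,n}\in U_{s,n}\subset U_s,\qquad\operatorname{diam}U_{s,n}\le2^{-k-n}.$$

Each $\omega\in N$ lies in exactly one $[s]$ of each length. Let $\Phi(\omega)\in U_\emptyset$ be the common point of the norm closures of the corresponding sets $U_s$.

The set $\Phi([s])$ lies in the weak closure of $U_s$, which has the same diameter as $U_s$. This gives norm continuity at the points of $N$. If $\omega\to\omega_s$ with $\omega\ne\omega_s$, then eventually $\omega\in[s,n]$ with $n\to\infty$, and $\|\Phi(\omega)-z_{s,n}\|\le2^{-n}$. This gives weak continuity at $\omega_s$. Put $(y_\omega,\eta_\omega)=\Phi(\omega)$. □

**Definition 2.7.** For a map satisfying (T1) and a nonempty closed set $\Lambda\subset\Sigma$, put

$$K_\Lambda=\overline{\operatorname{conv}}\{y_\omega:\omega\in\Lambda\},\qquad D_\Lambda=\overline{\operatorname{conv}}\{\eta_\omega:\omega\in\Lambda\}.$$

The map is a *trap* if it also has the following properties.

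**(T2)** $K_\Sigma\cap J^{-1}(D_\Lambda)=K_\Lambda\cap J^{-1}(D_\Sigma)=\{y_\omega:\omega\in\Lambda\cap N\}$ for every such $\Lambda$.

**(T3)** There is a unit vector $e\in E$ with $\langle Jx,e\rangle=0$ for all $x\in K_\Sigma$.

Property (T2) says that taking convex hulls creates no new solutions.

We record two consequences of the density of $N$. First, $\langle\eta_\omega,e\rangle=0$ for all $\omega$. Second, $y_\omega$ is not constant, for otherwise $\eta_\omega=Jy_\omega$ would hold everywhere. Hence there are $g\in E^*$, $\gamma\in\mathbb R$ and cylinders $W_0,W_1$ with

$$\langle g,y_\omega\rangle<\gamma\quad(\omega\in W_0),\qquad\langle g,y_\omega\rangle>\gamma\quad(\omega\in W_1). \tag{2.8}$$

From now on, $1<r<\infty$. The next lemma will enforce (T2).

**Lemma 2.8.** *Let $(r,p)\ne(2,2)$, and let $e_1,\dots,e_4\in E$ be the unit vector basis of an isometric copy of $\ell_r^4$. There is a continuous curve $\kappa:[0,1]\to\operatorname{span}\{e_1,e_2,e_3\}$ such that, for probability measures $\mu,\nu$ on $[0,1]$,*

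$$J\Big(\int\kappa\,d\mu\Big)=\int J\kappa\,d\nu\quad\Longrightarrow\quad\mu=\nu=\delta_t\ \text{ for some }t. \tag{2.9}$$

*Proof.* For $x=\sum x_ie_i\ne0$ we have $\langle Jx,e_i\rangle=\|x\|^{p-r}|x_i|^{r-1}\operatorname{sgn}x_i$.

If $r\ne p$, take $\kappa(t)=(1,t^{1/r},(1-t)^{1/r})$, which has constant norm $2^{1/r}$. Testing the equation in (2.9) on $e_1$ gives $\|\int\kappa\,d\mu\|=2^{1/r}$. By strict convexity, $\mu=\delta_t$ for some $t$. The curve $J\kappa$ is injective and has constant norm, so strict convexity of $E^*$ gives $\nu=\delta_t$.

If $r=p>2$, take $\kappa(t)=(t,1-t,t^2)$ and put $m=\int t\,d\mu$. Testing on $e_1,e_2$ and using Jensen's inequality, we get

$$m=\Big(\int t^{p-1}d\nu\Big)^{\frac1{p-1}}\ge\int t\,d\nu,\qquad 1-m=\Big(\int(1-t)^{p-1}d\nu\Big)^{\frac1{p-1}}\ge\int(1-t)\,d\nu.$$

Adding shows that both inequalities are equalities. Since $p-1>1$, this forces $\nu=\delta_m$. Testing on $e_3$ now gives $\int t^2d\mu=m^2$, so $\mu=\delta_m$. □

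**Proposition 2.9.** *The space $E$ has a trap in each of the following cases.*

(a) *$E$ contains an isometric copy of $\ell_r^2\oplus_rY$, where $r\ne p$ and $Y$ is an infinite-dimensional Banach space.*

(b) *$E=Y\oplus_pG$, where $Y$ is separable, $J_Y$ is not piecewise weakly continuous, and $G$ contains $\ell_r^4$ isometrically for some $r$ with $(r,p)\ne(2,2)$.*

*Proof.* (a) Let $a,e$ be the basis of $\ell_r^2$. Differentiating the norm gives

$$\langle Jx,a\rangle=\|x\|^{p-r},\qquad\langle Jx,e\rangle=0\qquad(x\in a+Y). \tag{2.10}$$

Put $X=\{a+y:y\in Y,\ \|y\|=1\}$. Its points have norm $R=2^{1/r}$.

Fix a unit vector $y\in Y$, a normalized weakly null sequence $\{v_n\}\subset Y$, and $0<\theta<1$. Choose $s_n\in(0,2]$ such that $y_n=\theta y+s_nv_n$ has norm one. Then $y_n\rightharpoonup\theta y$, so $\liminf\|y_n+y\|\ge1+\theta$. By uniform convexity, a tail of $\{a+y_n\}$ lies in any prescribed neighborhood of $a+y$ once $\theta$ is close to $1$. Moreover,

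$$\langle J(a+y_n),a\rangle=R^{p-r}\ne\langle J(a+\theta y),a\rangle,$$

so a subsequence is defective. Thus Lemma 2.6 applies to $X$.

By density of $N$, the set $K_\Sigma$ lies in $a+Y$ and in the ball of radius $R$. This gives (T3). Likewise, every $\xi\in D_\Sigma$ satisfies $\|\xi\|\le R^{p-1}$ and $\langle\xi,a\rangle=R^{p-r}$.

We claim that $\omega\in N$ whenever $\|y_\omega\|=R$ or $\|\eta_\omega\|=R^{p-1}$. Take $\omega_k\in N$ with $\omega_k\to\omega$. One of the sequences $y_{\omega_k}$, $Jy_{\omega_k}$ converges weakly with convergence of norms, and hence strongly. Since $J$ is a homeomorphism, both converge strongly. So $\eta_\omega=Jy_\omega$, which proves the claim.

Now let $x\in K_\Sigma$ and $Jx\in D_\Sigma$. Since $r\ne p$, (2.10) gives $\|x\|=R$, and so $\|Jx\|=R^{p-1}$. If $x\in K_\Lambda$, then $x$ is an extreme point of $K_\Lambda$ by strict convexity. Milman's theorem gives $x=y_\omega$ with $\omega\in\Lambda$, and the claim gives $\omega\in N$. If $Jx\in D_\Lambda$, the same argument gives $Jx=\eta_\omega$ with $\omega\in\Lambda\cap N$, and so $x=y_\omega$. The reverse inclusions in (T2) follow from (T1).

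(b) Let $\mathcal G$ be the family of bounded subsets of $Y$ that contain no defective sequence. For $M\in\mathcal G$, the weak closure of $\{(y,J_Yy):y\in M\}$ is compact and metrizable, so it lies in the graph of $J_Y$. Hence the restriction of $J_Y$ to the weak closure of $M$ has a weakly compact graph and is weakly continuous. By the hypothesis on $J_Y$, some closed ball of $Y$ is therefore not a countable union of members of $\mathcal G$.

Remove from this ball all relatively open subsets that are such unions. By separability, the removed set is itself such a union. The remainder $X$ is nonempty, closed and bounded. No nonempty relatively open subset of $X$ belongs to $\mathcal G$, since its points would have been removed.

Apply Lemma 2.6 in $Y$ to obtain $(y'_\omega,\eta'_\omega)$. Take the curve $\kappa$ of Lemma 2.8 in $G$ and a continuous injection $\omega\mapsto t_\omega$ of $\Sigma$ into $[0,1]$. Put

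$$y_\omega=\big(y'_\omega,\kappa(t_\omega)\big),\qquad\eta_\omega=\big(\eta'_\omega,J_G\kappa(t_\omega)\big).$$

Since $J=J_Y\times J_G$, property (T1) holds, and (T3) holds with $e=e_4$.

For (T2), let $x=\int y_\omega\,d\mu$ and $Jx=\int\eta_\omega\,d\nu$, where one of the probability measures $\mu,\nu$ is carried by $\Lambda$. Applying (2.9) to the second component gives $\mu=\nu=\delta_\omega$ with $\omega\in\Lambda$. Then $x=y_\omega$ and $Jy_\omega=\eta_\omega$, so $\omega\in N$. □

## 3 Main results

We begin with the scheme (1.2). In a Hilbert space with $p=2$ the left and right classes coincide, so the theorem of [14] applies to both. In dimension at least two, this is the only case in which it extends.

**Theorem 3.1.** *Let $\dim E_1\ge2$, and suppose that $p>2$ or that $E_1$ is not a Hilbert space. For every $\rho>0$ there are a functional $A:E_1\to\mathbb R$, a half-line $Q$, a segment $D\subset E_1^*$ and a point $u$ with the following property. For $C=E_1$ and $T=R_D$ we have $\Gamma\ne\emptyset$ and $u\notin\Omega$, but (1.2) with $u_1=u$ and $\rho_n\equiv\rho$ gives $u_n=u$ for all $n$, whatever $\{\alpha_n\}$ is.*

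*Proof.* We first find $u,w,z\in E_1$ such that

$$\langle Ju-Jw,z\rangle<0<\langle Jz,u-w\rangle. \tag{3.1}$$

Suppose that there are none. Fix $v\ne0$ and let $O=\{z:\langle Jz,v\rangle>0\}$. Since $J$ is an odd homeomorphism, $O\cup(-O)$ is dense. For every $w$, the nonzero functional $g_w=J(w+v)-Jw$ is nonnegative on $O$ and nonpositive on $-O$. Hence $\{g_w\ge0\}=\overline O$, independently of $w$. Comparing with $g_0=Jv$, we obtain

$$J(v+w)-Jw\in\mathbb R\,Jv.$$

By symmetry, $J(v+w)-Jv\in\mathbb R\,Jw$. If $v,w$ are linearly independent, then so are $Jv,Jw$, and it follows that $J(v+w)=Jv+Jw$. Such pairs are dense, so $J$ is linear. Homogeneity then gives $p=2$, and $\|x\|^2=\langle Jx,x\rangle$ satisfies the parallelogram law. This is a contradiction.

Take $u,w,z$ as in (3.1). Put $g=Ju-Jw$, $Ax=\langle g,x\rangle$ and $Q=(-\infty,Au-d]$, where $d>0$ is defined by $\rho(d/p)^{p-1}=\|g\|^p$. For large $t$, (3.1) gives $tz\in\Omega$ and $\langle J(tz)-Ju,w-u\rangle\le0$. Fix such a $t$ and let $D=[Ju,J(tz)]$. Then $tz\in\Gamma$, and $Tw=u$ by (2.6).

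Finally, $f(u)=d^p/p$ and $\nabla f(u)=d^{p-1}g$. So the term subtracted in the first line of (1.2) equals $g$. Thus $u_n=u$ implies $x_n=w$ and $u_{n+1}=u$. □

The next theorem replaces (1.2) by a method that makes cuts in both $E_1$ and $E_1^*$.

**Theorem 3.2.** *Let $E_1$ be separable, with piecewise weakly continuous duality mapping. Let $T:C\to C$ satisfy (2.5), and assume that $z\in F(T)$ whenever $x_n\to z$ and $Tx_n\to z$. Suppose that $\Gamma\ne\emptyset$. Put $S_1=E_1$ and*

$$\begin{cases}z_n=\sigma(S_n),\qquad x_n=\Pi_Cz_n,\\ S_{n+1}=\big\{z\in S_n:\ \Delta(z,x_n)\le\Delta(z,z_n),\\ \hphantom{S_{n+1}=\big\{z\in S_n:\ } pf(x_n)+\langle\nabla f(x_n),z-x_n\rangle\le0,\\ \hphantom{S_{n+1}=\big\{z\in S_n:\ }\Delta(Tx_n,z)\le\Delta(x_n,z)\big\}.\end{cases} \tag{3.2}$$

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$. In particular, this holds for every right Bregman strongly nonexpansive $T$ with $\Gamma\neq\emptyset$.*

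*Proof.* The first two inequalities in (3.2) are affine in $z$, and the third is affine in $Jz$. Hence each $S_n\cap L_i$ is weakly closed. By (2.3), (2.4) and (2.5), $\Gamma\subset S_n$. Thus $S_n\in\mathcal S$, and Lemma 2.5 gives $z_n\to z$ for some $z\in\bigcap_nS_n$.

The first inequality and (2.2) give $x_n\to z$, so $z\in C$. Since $\|\nabla f(x)\|\le\|A\|\operatorname{dist}(Ax,Q)^{p-1}$, the second gives

$$\operatorname{dist}(Ax_n,Q)\le\|A\|\,\|x_n-z\|\to0.$$

So $Az\in Q$. The third inequality and (2.2) give $Tx_n\to z$, so $z\in F(T)$. □

We now show that a trap defeats every method, even when $T$ is an exact right projection with a compact fixed point set. Example 4.2 gives a shorter version of the argument in a special case.

**Theorem 3.3.** *Suppose that $E_1$ has a trap. Let $C=E_2=E_1$, $A=I$ and $Q=K_\Sigma$. For every method there is a norm compact convex set $D\subset E_1^*$ such that, for $T=R_D$, the set $\Gamma$ has one or two points and the iterates do not converge weakly to a point of $\Gamma$.*

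*Proof.* Take $e$ from (T3) and $g,\gamma,W_0,W_1$ from (2.8). Put

$$H_+=\{\xi\in E_1^*:\langle\xi,e\rangle\ge0\},\qquad B=\{\xi\in E_1^*:\|\xi-Je\|\le1\}.$$

Then $0\in B$ and $\sup_{\xi\in B}\langle\xi,v\rangle=\langle Je,v\rangle+\|v\|$. Smoothness and strict convexity of $E_1$ give, respectively,

$$\langle\xi,e\rangle>0\quad(\xi\in B\setminus\{0\}),\qquad\quad\sup_{\xi\in B}\langle\xi,v\rangle\le0\ \Longrightarrow\ v=-\|v\|e. \tag{3.3}$$

*Step 1: answering the queries.* We construct points $\omega_k^i\in W_i\setminus N$ for $i=0,1$, answers $t_k\in E_1$, and points $\zeta_k\in E_1^*$. Write

$$\Lambda_k=\{\omega_j^i:j\le k,\ i=0,1\},\qquad H_j=\{\xi:\langle\xi-Jt_j,w_j-t_j\rangle\le0\}.$$

At the start of stage $k$ we require the following for each $j<k$.

- The points $\zeta_1,\dots,\zeta_{k-1}$ belong to $H_j$.
- Either $H_j\supset H_+$, or the inequality defining $H_j$ holds strictly at every $\eta_\omega$ with $\omega\in\Lambda_k$.

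Choose $\omega_1^i\in W_i\setminus N$ arbitrarily. At stage $k$, the method produces $x_k$ and $w_k$ from $t_1,\dots,t_{k-1}$. By the second requirement, there is $0<\varepsilon_k\le1/k$ such that $D_{\Lambda_k}+\varepsilon_kB\subset H_j$ for all $j<k$. The set

$$G_k=\operatorname{conv}\big(\{\zeta_1,\dots,\zeta_{k-1}\}\cup(D_{\Lambda_k}+\varepsilon_kB)\big)$$

is convex and weakly compact. Answer $t_k=R_{G_k}w_k$, and choose $\zeta_k\in D_{\Lambda_k}+\varepsilon_kB$ such that $Jt_k\in\operatorname{conv}\{\zeta_1,\dots,\zeta_k\}$. By (2.6), $G_k\subset H_k$. So the first requirement holds at stage $k+1$.

Suppose that the inequality defining $H_k$ is an equality at some $\eta_\omega$ with $\omega\in\Lambda_k$. Since $\eta_\omega+\varepsilon_kB\subset H_k$, (3.3) gives $w_k-t_k=-\|w_k-t_k\|e$. As $\langle\eta_\omega,e\rangle=0$, it follows that $H_k\supset H_+$. Thus the second requirement also holds for $j=k$ and the set $\Lambda_k$.

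Now select the index $i=1$ if $\langle g,x_k\rangle\le\gamma$, and $i=0$ otherwise. Put $\omega_{k+1}^{1-i}=\omega_k^{1-i}$. Obtain $\omega_{k+1}^i$ from $\omega_k^i$ by changing a single zero into a one. We take this zero so far to the right that $\omega_{k+1}^i\in W_i$ and the finitely many strict inequalities remain valid at $\eta_{\omega_{k+1}^i}$. This is possible by weak continuity, and it completes stage $k$.

*Step 2: the mapping.* Each sequence $\{\omega_k^i\}$ converges to some $\omega^i\in W_i$. If $i$ is selected infinitely often, then $\omega^i\in N$. Otherwise the sequence is eventually constant and $\omega^i\notin N$. The set $\Lambda=\{\omega^0,\omega^1\}\cup\bigcup_k\Lambda_k$ is closed, and $\{\eta_\omega:\omega\in\Lambda\}$ is norm compact by (T1). Hence $D_\Lambda$ is norm compact. Since $\operatorname{dist}(\zeta_k,D_\Lambda)\le2/k$, so are

$$Z=D_\Lambda\cup\{\zeta_k:k\ge1\}\qquad\text{and}\qquad D=\overline{\operatorname{conv}}\,Z.$$

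The two requirements give $D\subset H_k$ for every $k$, and $Jt_k\in D$ by construction. By (2.6), $R_Dw_k=t_k$. So $\{x_k\}$ is the sequence that the method produces for $T=R_D$.

*Step 3: the solutions.* Let $x\in\Gamma$. Then $Jx$ is the barycenter of a probability measure on $Z$, and $\langle Jx,e\rangle=0$ by (T3). The functional $\langle\cdot,e\rangle$ vanishes on $D_\Lambda$ and is positive on $Z\setminus D_\Lambda$ by (3.3). Hence $Jx\in D_\Lambda$. By (T2),

$$\Gamma=\{y_{\omega^i}:\ i\text{ is selected infinitely often}\},$$

which has one or two points. If $x_k\rightharpoonup y_{\omega^i}$, then (2.8) and the selection rule show that $i$ is selected only finitely often. So $\{x_k\}$ has no weak limit in $\Gamma$. □

An obstruction remains when $T$ is completely known. For $A:E_1\to\ell_2$ and $b\in\ell_2$, put

$$\Gamma_b=\{x\in E_1:R_Dx=x,\ Ax\le b\},$$

where the inequality is coordinatewise. This is (1.1) with $C=E_1$ and $Q=\{y\in\ell_2:y\le b\}$. In the next theorem $R_D$ satisfies (2.5) and (2.7), but we do not assert that $F(R_D)=\widehat F(R_D)$.

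**Theorem 3.4.** *Suppose that $E_1$ is separable and has a trap. There are a closed convex set $D\subset E_1^*$ and a compact operator $A:E_1\to\ell_2$ with the following property. For every sequence of Borel maps $x_n:\ell_2\to E_1$, there is $b$ such that $\Gamma_b$ is a single point and $x_n(b)$ does not converge weakly to it.*

*Proof.* Let $D=D_\Sigma$ and $Ax=(2^{-j}\langle g_j,x\rangle)_j$, where $\{g_j\}$ is dense in the unit sphere of $E_1^*$. For nonempty closed $\Lambda\subset\Sigma$, put

$$b(\Lambda)_j=2^{-j}\max_{\omega\in\Lambda}\langle g_j,y_\omega\rangle.$$

By separation, $Ax\le b(\Lambda)$ if and only if $x\in K_\Lambda$. So (T2) gives

$$\Gamma_{b(\Lambda)}=\{y_\omega:\omega\in\Lambda\cap N\}. \tag{3.4}$$

Let $\{U_m\}$ be a countable base of $\Sigma\times\Sigma$. For $c\in\Sigma$, put

$$F_c=(\Sigma\times\Sigma)\setminus\bigcup_{c(m)=1}U_m,\qquad\Lambda_c=\{\omega:(c,\omega)\in F_c\}\cup\{(0,0,\dots)\}.$$

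Every closed subset of $\Sigma\times\Sigma$ is some $F_c$. The set $\{(c,\omega):\omega\in\Lambda_c\}$ is compact, so each coordinate of $c\mapsto b(\Lambda_c)$ is upper semicontinuous. Therefore

$$V_1=\{c:\limsup_n\langle g,x_n(b(\Lambda_c))\rangle<\gamma\},\qquad V_0=\Sigma\setminus V_1$$

are Borel sets, where $g,\gamma$ come from (2.8).

Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection [8, Theorem 13.7]. Each $N\cap W_i$ is homeomorphic to $\mathbb N^{\mathbb N}$. Hence there are relatively closed sets $M_i\subset N\cap W_i$ and a continuous bijection $\varphi:M_0\cup M_1\to\Sigma$ with $\varphi(M_i)=V_i$.

The set $\{(\varphi(\omega),\omega):\omega\in M_0\cup M_1\}$ is relatively closed in $\Sigma\times N$. Choose $c$ such that $F_c$ is its closure in $\Sigma\times\Sigma$. Then $\Lambda_c\cap N=\{\omega\}$, where $\omega=\varphi^{-1}(c)$. For $b=b(\Lambda_c)$, (3.4) gives $\Gamma_b=\{y_\omega\}$.

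If $c\in V_1$, then $\omega\in W_1$ and $\limsup_n\langle g,x_n(b)\rangle<\gamma<\langle g,y_\omega\rangle$. If $c\in V_0$, then $\omega\in W_0$ and $\limsup_n\langle g,x_n(b)\rangle\ge\gamma>\langle g,y_\omega\rangle$. In neither case does $x_n(b)$ converge weakly to $y_\omega$. □

We can now state the criterion.

**Theorem 3.5.** *Let $E_1$ be separable and let $(r,p)\ne(2,2)$. Suppose that $E_1$ is the $\ell_r$-sum of five nonzero closed subspaces, or that $E_1=Y\oplus_p\ell_r^4$ for some space $Y$. The following are equivalent.*

(i) *The duality mapping of $E_1$ is piecewise weakly continuous.*

(ii) *For all $E_2,C,Q,A$, some method converges strongly to a point of $\Gamma$ for every right Bregman strongly nonexpansive $T$ with $\Gamma\ne\emptyset$.*

(iii) *For $C=E_2=E_1$, $A=I$ and every $Q$, some method converges weakly to a point of $\Gamma$ for every $T=R_D$ with $D$ norm compact and $\Gamma\ne\emptyset$.*

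(iv) *For every nonempty closed convex $D\subset E_1^*$ and every bounded linear $A:E_1\to\ell_2$, there are Borel maps $x_n:\ell_2\to E_1$ such that $x_n(b)$ converges weakly to a point of $\Gamma_b$ whenever $\Gamma_b\ne\emptyset$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii), and Lemma 2.4 gives (ii)⇒(iii).

To prove (i)⇒(iv), note that each nonempty $\Gamma_b$ belongs to $\mathcal S$. If $L$ is a weakly compact subset of some $L_i$, then $\{b:\Gamma_b\cap L\ne\emptyset\}$ is closed. So $\{b:\Gamma_b\ne\emptyset\}$ is a Borel set, and the indices $i_n(\Gamma_b)$ in the construction of $\sigma$ are Borel functions on it. Put $x_n(b)=d_{i_n(\Gamma_b)}$ on this set and $x_n(b)=0$ elsewhere. Then $x_n(b)\to\sigma(\Gamma_b)$ whenever $\Gamma_b\neq\emptyset$.

Now suppose that (i) fails. By Theorems 3.3 and 3.4, both (iii) and (iv) fail once we find a trap. Clearly $\dim E_1=\infty$.

If $E_1$ is an $\ell_r$-sum of five nonzero subspaces with $r\ne p$, then one summand is infinite-dimensional, and Proposition 2.9(a) applies.

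In the remaining cases $E_1$ is a finite $\ell_p$-sum, so $J$ is the product of the duality mappings of the summands. Finite products preserve piecewise weak continuity. Hence some summand, necessarily infinite-dimensional, fails this condition. The sum of the other summands contains $\ell_r^4$, and Proposition 2.9(b) applies. □

**Corollary 3.6.** *Let $E_1=L_r(\mu)$ be separable and infinite-dimensional, with $\mu$ $\sigma$-finite. Each of (i)–(iv) holds if and only if either $r=p=2$, or $r=p$ and $\mu$ is purely atomic.*

*Proof.* In the two listed cases $J$ is weakly sequentially continuous, so (i) holds. The proofs that (i) implies (ii)–(iv) used only separability.

If $r\ne p$, then $E_1$ contains $\ell_r=\ell_r^2\oplus_r\ell_r$. If $r=p>2$ and $\mu$ is not purely atomic, then $E_1$ contains $L_p[0,1]$ isometrically. Independent Gaussian variables span an isometric copy of $\ell_2=\ell_2^2\oplus_2\ell_2$ in that space. In both cases Proposition 2.9(a) gives a trap. So (iii) and (iv) fail, and hence so do (i) and (ii). □

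The negative cases include $L_p[0,1]$ for $p>2$, and $\ell_r$ and $L_r[0,1]$ for $1<r<2=p$. All of these satisfy the geometric hypotheses of [14].

Our last theorem needs no decomposition of the space. It applies also where a convergent method exists.

**Theorem 3.7.** *Let $p>2$ and $\dim E_1=\infty$. There is a constant $M$, depending only on $p$, with the following property. For each $n$ there is an SFP with $C=E_1$, consisting of one linear equation, such that for every method some segment $D\subset E_1^*$ gives, with $T=R_D$,*

$$\Gamma\ne\emptyset,\qquad\sup_{z\in F(T)}\|z\|\le M,\qquad\|x_k-Tx_k\|+\operatorname{dist}(x_k,\Omega)\ge\tfrac12\quad(k\le n).$$

*Proof.* Since $q<2$, we can choose a large $t$ and then a small $\delta>0$ such that

$$(1+\delta)^q(4+t^2)^{q/2}-(1+t^2)^{q/2}\le q/2.$$

By Dvoretzky's theorem [5], $E_1^*$ has a subspace $H$ of dimension $2n+2$ with a Euclidean norm $|\cdot|$ satisfying $|\xi|\le\|\xi\|\le(1+\delta)|\xi|$. After rescaling this norm, some $a\in H$ has $|a|=\|a\|=1$. Put $y=J^{-1}a$ and $\Omega=\{x:\langle a,x\rangle=\frac12\}$. Then $\langle a,y\rangle=1$ and $\operatorname{dist}(y,\Omega)=\frac12$.

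Answer the first $n$ queries by $y$. Choose $h\in H$ with $|h|=t$ that is orthogonal to $a$ and annihilates the $2n$ vectors $w_k-y$, $x_k-y$. Let $D=[a,a+h]$. By (2.6), $Tw_k=Tx_k=y$ for $k\le n$. So the answers were correct, and the residual bound follows from the triangle inequality.

By convexity,

$$\langle a,J^{-1}(a+h)\rangle\le\tfrac1q\big(\|2a+h\|^q-\|a+h\|^q\big)\le\tfrac12.$$

Hence the arc $J^{-1}(D)$ meets $\Omega$. Its points have norm at most $M=((1+\delta)(1+t))^{q-1}$. □

Left projections behave differently. Let $T$ be the Bregman projection onto a closed convex set in a $p$-uniformly convex space, and put $x_1=\Pi_\Omega0$, $x_{k+1}=\Pi_\Omega Tx_k$. Summing (2.3) gives $\sum_k\Delta(Tx_k,x_k)\le\|z\|^p/p$ for $z\in\Gamma$. So the least of the first $n$ residuals is $O(n^{-1/p})$.

## 4 Examples

**Example 4.1** (piecewise weak continuity without weak sequential continuity)**.** Renorm $\ell_p$ by $\|x\|^p=\|x\|_p^p+h(x)$, where

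$$h(x)=\min_{y\in\ell_p}\big(\|y\|_\infty^p+\|x-y\|_p^p\big)=\min_{t\ge0}\Big(t^p+\sum_i(|x_i|-t)_+^p\Big).$$

The function $h$ is convex, even and $p$-homogeneous, and $h(x)\le\|x\|_p^p$. So $\|\cdot\|$ is an equivalent norm, and it is $p$-uniformly convex by Clarkson's inequality. Using the minimizer $y$ for $x$ also at $x\pm v$, we get

$$h(x+v)+h(x-v)-2h(x)=O(\|v\|_p^2)$$

uniformly on bounded sets. Hence the norm is uniformly smooth.

The minimizing $t=t(x)$ is the unique root of $t^{p-1}=\sum_i(|x_i|-t)_+^{p-1}$. In particular, $t(x)\ge\frac12\|x\|_\infty$. The duality mapping is

$$(Jx)_i=\big(|x_i|^{p-1}+(|x_i|-t(x))_+^{p-1}\big)\operatorname{sgn}x_i.$$

We have $t(e_1)=\frac12$, while $t(e_1+e_n)$ is a constant in $(\frac12,1)$ for $n\ge2$. The first coordinate shows that $J(e_1+e_n)$ does not converge weakly to $Je_1$.

On the other hand, the weakly compact sets

$$L_m=\Big\{x:\|x\|_p\le m,\ \ 2|x_j|\le\max_{i\le m}|x_i|\ \text{ for all }j>m\Big\}$$

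cover the space. On $L_m$ the coordinates beyond $m$ do not affect the root, so $t(x)$ is a continuous function of $x_1,\dots,x_m$. Thus $J|_{L_m}$ is weakly continuous, and Theorem 3.2 applies. Taking the $\ell_p$-sum with $\ell_p^4$ shows that condition (i) of Theorem 3.5 cannot be replaced by weak sequential continuity.

**Example 4.2** (one linear equation)**.** Let $p>2$ and $E_1=L_r[0,1]$. Then $E_1^*$ contains an infinite-dimensional Hilbert space $H$ isometrically. Writing $(\cdot,\cdot)$ for its inner product, we have

$$\langle\zeta,J^{-1}\xi\rangle=\|\xi\|^{q-2}(\zeta,\xi)\qquad(\zeta,\xi\in H,\ \xi\neq0).$$

Choose orthonormal $a,h\in H$, and let $C=E_1$ and $\Omega=\{x:\langle a,x\rangle=2^{q-2}\}$. If $\xi\in H$ and $(a,\xi)=1$, then $J^{-1}\xi\in\Omega$ exactly when $\|\xi\|=2$.

Given a method, start with $\xi_1^\pm=a\pm h$. At stage $k$, answer $t_k=R_{D_k}w_k$, where $D_k=\operatorname{conv}\{\xi_j^\pm:j\le k\}$. Select the sign $s=+$ if $\langle h,x_k\rangle\le0$, and $s=-$ otherwise. Put

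$$\xi_{k+1}^s=\xi_k^s+v_k,\qquad\xi_{k+1}^{-s}=\xi_k^{-s}.$$

Here $v_k\in H$ is orthogonal to $a,h,v_1,\dots,v_{k-1}$, annihilates $w_j-t_j$ for $j\le k$, and satisfies $\|v_k\|^2=\frac12(4-\|\xi_k^s\|^2)$.

Both sequences are bounded and have orthogonal increments, so they converge in norm. Their closed convex hull $D$ is therefore compact, and $R_Dw_k=t_k$ for all $k$ by (2.6). By Milman's theorem, the points of norm $2$ in $D$ are the limits $\xi_\infty^s$ for the signs $s$ selected infinitely often. The corresponding solutions satisfy $\langle h,J^{-1}\xi_\infty^\pm\rangle=\pm2^{q-2}$. Weak convergence to one of them would force its sign to be selected only finitely often. Thus every method fails for some right Bregman strongly nonexpansive mapping, although the SFP is one fixed linear equation.

**Remark 4.3.** The subproblems of (3.2) are nonconvex, and we make no claim that the method is efficient. For $p>2$, even deciding whether $\Gamma\ne\emptyset$ in $\ell_p^{2m}$ is NP-hard. Given an integer matrix $B$ and an integer vector $b$, take

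$$D=\{(\xi,\xi')\ge0:\xi+\xi'=\mathbf 1\},\qquad\Omega=\{(x,x'):x+x'=\mathbf 1,\ Bx=b\}.$$

A point of $\Omega$ is fixed by $R_D$ exactly when $0\le x_i\le1$ and $x_i^{p-1}+(1-x_i)^{p-1}=1$ for all $i$. This means that $x\in\{0,1\}^m$, so the problem contains zero-one integer programming.

**Remark 4.4.** Piecewise weak continuity is sufficient in every separable space. We have proved its necessity under the decomposition hypotheses of Theorem 3.5, and we do not claim it for arbitrary norms. Randomized methods are not covered by Definition 2.3.
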